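# Secure Distance Hashing with a Constant Gap Is Impossible from Random Oracles and Generic Groups

Claude

*Autonomous unpublished manuscript*

***Abstract*—A secure distance hash lets a server recognize vectors within distance $r$ of each other, while hiding all distances above $cr$ throughout a database. We ask what cryptography this requires. If the dimension and $r^2$ are superlogarithmic in the security parameter, we prove that no scheme with polynomial length and query complexity achieves a constant gap $c$ from a random oracle. The same holds for Shoup's generic group with sparse labels. The comparison may use the oracle and may err with constant probability. The attacker chooses the database and makes polynomially many queries, with no limit on computation. The restriction on $c$ is sharp: pseudorandom functions achieve every gap that tends to infinity, provided that differences of vectors within distance $cr$ may leak.**

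## I. Introduction

Alice keeps a collection of vectors on Bob's server, all hashed under one secret key. From any two hashes, Bob should recognize whether the vectors lie within distance $r$. Alice allows him a margin, so he may also learn about pairs up to distance $cr$. She wants every larger distance to remain hidden.

Jiménez *et al.* [1], following Boufounos and Rane [2], approached this problem with the modular hash $Q_k(x)=\lfloor\varphi^\top x+U\rfloor \bmod k$. Their aim was to avoid the cost of heavy cryptography. Their guarantee, like that of Riazi *et al.* [3], bounds the mutual information between *two* hashes, and it does not extend to a database. For example, $Q_k(x)+Q_k(y)-2Q_k(\frac{x+y}{2})$ is always $0$ or $\pm1$ modulo $k$, however far apart $x$ and $y$ are.

One might hope to repair this cheaply. A pseudorandom function already solves the case $r=0$. For larger $r$ one could encrypt the buckets, combine them by secret sharing, or hide them in the exponent of a group.

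In this paper we show that, when the dimension and $r^2$ are superlogarithmic, no such repair achieves a constant gap (Theorem 1). We work in the generic group model [4]. It contains a random oracle, and it covers black-box uses of hash functions, Diffie–Hellman key exchange and additively homomorphic ElGamal encryption. As is usual in black-box separations [5], the attacker is charged for data and oracle queries but not for time.

Two positive results locate the boundary. Pseudorandom functions achieve any gap that tends to infinity (Theorem 2). The pairing-based predicate encryption of [6] achieves $c=1$ (Proposition 3).

The problem is an instance of property-preserving encryption [7]. The closest earlier result that we know is by Zhandry and Zhang [8], who rule out ideal order-revealing encryption from random oracles and generic groups. Order is an exact, transitive relation. Closeness is not transitive, and our schemes may answer arbitrarily throughout a gap of any constant size.

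The proof borrows several ideas:

- Removing an oracle by recording trial executions comes from [9], [10].
- The minimax argument is that of the dense model theorem [11].
- The spectral view of collision probabilities comes from the lower bound for locality sensitive hashing in [12].
- Extrapolation by the three-lines theorem appears in [13].
- The attacks use Occam's razor [14], in one case recursively along a tree.

In the following sections we define the model, prove the impossibility, and then give the two constructions.

## II. Secure Distance Hashing

"Polynomial" and "negligible" refer to a security parameter $\lambda$. Vectors lie in $\mathcal X=\{0,\dots,2^\lambda-1\}^N$ and distances are Euclidean. The dimension $N$ and the radius $r\ge1$ are polynomially bounded.

**Definition:** A *distance hash* with gap $c\geq1$ consists of a random key $K$, a randomized algorithm $H(K,x)$ with outputs in $\{0,1\}^J$, and a public comparison $D$. On hashes of $x$ and $y$, the comparison accepts with probability at least $2/3$ if $\|x-y\|\le r$, and at most $1/3$ if $\|x-y\|>cr$.

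We take $D$ to be deterministic, since its coins and any public parameters can be appended to the hashes. Keys and coins are finite strings.

**Definition:** Databases $(x_1,\dots,x_n)$ and $(x'_1,\dots,x'_n)$ are *equivalent* if, for all $i,j$,

$$x_i-x_j=x_i'-x_j'\qquad\text{or}\qquad \min\{\|x_i-x_j\|,\|x'_i-x'_j\|\}>cr .$$

Bob chooses two equivalent databases of polynomial size, receives the hashes of one, and outputs a bit. His *advantage* is the absolute difference between his probabilities of outputting 1 in the two cases. The hash is *secure* if this is always negligible.

This requirement is weak. It lets Bob learn the whole difference of two close vectors, rather than only its length. An impossibility for it therefore applies to the stricter goal as well.

**The oracle.** Let $p$ be a prime and let $\ell\ge\log_2p+\lambda$. Let $\sigma:\mathbb Z/p\to\{0,1\}^\ell$ be a uniformly random injection. We call $\sigma(a)$ a *label* and $a$ its *logarithm*. There are three queries:

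- $\mathrm{Label}(a)$ returns $\sigma(a)$.
- $\mathrm{Valid}(z)$ says whether $z$ is a label.
- $\mathrm{Add}(\sigma(a),\sigma(b))$ returns $\sigma(a+b)$.

A query *meets* the label that it returns or confirms. Without loss of generality, an execution adds only labels that it has met, and never validates one that it has already met.

Both $H$ and $D$ make at most $q\geq1$ queries. The key is independent of $\sigma$; a key generator that uses the oracle can be rerun inside $H$.

The query Label alone is a random oracle, up to a negligible collision probability. If a scheme uses only this query, so does our attack.

## III. Properties of Hashes Built from Generic Groups

**Theorem 1.** Let $c\geq1$ be constant, and suppose that $\min(N,r^2)/\log\lambda\to\infty$. No distance hash with gap $c$ and polynomial $J,q,\ell$ is secure. For all large $\lambda$, a computationally unbounded Bob obtains inverse polynomial advantage with polynomially many vectors and oracle queries.

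To prove Theorem 1 we first reduce the comparison to a single equality test. We then show that either this test is sensitive to large distances, or the data visible to Bob is locally biased. Each alternative gives an attack.

### A. Two tools

Identify $\mathcal X$ with $(\mathbb Z/2^\lambda)^N$. Consider the continuous-time walk that, at rate one, adds a random sign to a random coordinate. We say that $u,v$ are *time $\tau$ apart* if $u$ is uniform and the walk takes $u$ to $v$ in time $\tau$. This law is symmetric in $u$ and $v$. Time $\infty$ means that they are independent. Put

$$\tau_1=r^2/30,\qquad \tau_2=4c^2r^2 .$$

**Lemma 1.** Under the hypotheses of Theorem 1:

(a) A walk of polynomial duration from a uniform point wraps around with negligible probability.

(b) Points time $3\tau_1$ apart are within distance $r$ with probability at least $0.9-o(1)$.

(c) Points time $\tau$ apart are within distance $cr$ with negligible probability, uniformly over $\tau\in[\tau_2,\infty]$.

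**Lemma 2.** Let $T(a,b)\in[-1,1]$, where $b$ ranges over a finite set $\mathcal B$. For distributions $\mu,\nu$, define the *margin* of $b$ as $\mathbb E_{a\sim\mu}T(a,b)-\mathbb E_{a\sim\nu}T(a,b)$. Draw $m\ge16\ln(2|\mathcal B|)/\epsilon^2$ independent samples from each distribution, and let $\hat b$ maximize the empirical margin. Then the expected margin of $\hat b$ is within $\epsilon$ of the largest margin.

*Proof:* Both lemmas are proved in the Appendix. ∎

### B. The comparison reduces to one equality test

Draw $t=1000q^3$ independent uniform *reference points* and hash them. Let $\Gamma$ consist of $K$, $\sigma$, these points and their hashing coins. A *run* is an execution of $D$ on the hashes of two different members of a list.

For a further point $u$, consider the list formed by $u$ and the reference points.

- The *view* $s_u$ contains their hashes and the transcripts of the runs on all ordered pairs.
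- The *table* $\xi_u$ lists, with its logarithm, every label met in these runs or while hashing these points. It has at most $q(t+1)^2$ entries.
- The *record* is $\rho_u=(s_u,\xi_u)$.

Bob can compute the view from the hashes, but he is not given the table. We encode views and tables as strings of fixed lengths, with polynomial total length $L$.

**Proposition 1.** There are an inverse polynomial $\gamma\in(0,1)$ and a randomized, oracle-free function $e(\rho,\rho')\in\{0,1\}$, defined on all pairs of $L$-bit strings, with the following properties.

(i) For fixed views $s,s'$ and fixed coins, $e=\mathbb I(\alpha(\xi)=\alpha'(\xi'))$ for some functions $\alpha,\alpha'$.

(ii) From the hashes of $u$, $v$ and the reference points, Bob can compute a string $w_{uv}$, which includes the coins of $e$, using polynomially many queries. Either $e(\rho_u,\rho_v)$ is a fixed function of $(w_{uv},\xi_u)$, or it is a fixed function of $(w_{uv},\xi_v)$.

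(iii) Let $P(\tau)=\mathbb E\,e(\rho_u,\rho_v)$ for $u,v$ time $\tau$ apart. Then $P(3\tau_1)-P(\infty)\ge\gamma$.

*Proof:* Introduce a variable $X_z$ over $\mathbb Z/p$ for each label $z$. Within a run, give each query that meets a label an affine *expression*:

- For $\mathrm{Valid}(z)$ it is $X_z$.
- For $\mathrm{Label}(a)$ it is $a$.
- For Add it is the sum of the expressions with which the two arguments were first met.

Substituting the true logarithms in an expression gives the logarithm of the label met.

*The simulator.* Call a label *known* if it is met in a run recorded in $s_u$ or $s_v$. Let $\mathcal E$ consist of the equations $X_z=f$, one for each recorded query that meets $z$ with expression $f$.

The simulator executes $D$ on the hashes of $u$ and $v$, using only the two views. It confirms $\mathrm{Valid}(z)$ exactly when $z$ is known. It answers a Label or Add query with expression $f$ by the first rule that applies:

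1. If $\mathcal E$ implies $f=X_z$ for a known $z$, it answers $z$.
2. If $\mathcal E$ implies that $f$ equals the expression of an earlier invented answer, it repeats that answer.
3. It *invents* an answer, which is a uniform $\ell$-bit string.

Evaluate expressions using $\xi_u$ for labels recorded in $s_u$, and $\xi_v$ for the other known labels. A *mishap* is one of the following events:

(M1) A string declared invalid is a label in one of the two tables.

(M2) The expression of an invented answer evaluates to a logarithm in one of the two tables.

(M3) The expressions of two invented answers have the same value.

Condition on the executions that produced the two records, and on the tables. Then $\sigma$ is uniform among injections consistent with the tables and with polynomially many negative answers to Valid. A new logarithm therefore receives a nearly uniform label, and a new string is valid with probability $O(2^{-\lambda})$. All equations of $\mathcal E$ are true. Hence, outside an event of negligible probability, we can couple the simulated and real runs so that they agree until the first mishap.

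*Mishaps are rare at time $\infty$.* Here all $t+2$ points are independent and uniform. Consider the real runs on all ordered pairs of them. Let $\Lambda$ be the set of labels met while hashing, so that $|\Lambda|\le q(t+2)$.

Except with negligible probability, every successful Valid query in these runs concerns a member of $\Lambda$. Otherwise some run would have guessed a label met neither by itself nor in producing its two inputs. All expressions are then affine forms in the variables $X_z$ with $z\in\Lambda$.

A *relation* is the difference of the expressions of two queries, in any runs, that meet the same label. Call an unordered pair of points *essential* if deleting its two runs shrinks either the span of the relations or the set of members of $\Lambda$ met by runs.

The span has a basis of at most $|\Lambda|+1$ relations, each involving at most two runs. Each member of $\Lambda$ that is met needs only one run as a witness. So at most $3|\Lambda|+2$ pairs are essential. By symmetry, $\{u,v\}$ is essential with probability at most

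$$\frac{3q(t+2)+2}{\binom{t+2}{2}}\le\frac{8q}{t}.$$

Suppose it is not essential. Then every relation follows from $\mathcal E$, and every table label met in the run on $(u,v)$ is known. Consider a first mishap, at which the real run makes the same query as the simulated one.

- It cannot be (M1), because the label would be known.
- In case (M2), the real answer is a known label $z$, recorded with some expression $f'$. Since $f-f'$ is a relation, $\mathcal E$ implies $f=X_z$, so rule 1 would have applied.
- In case (M3), the difference of the two expressions is a relation, so rule 2 would have applied.

Thus the probability of a mishap at time $\infty$ is at most $8q/t$ plus a negligible term.

*Choosing $e$.* Let $Z$ count the mishaps in the entire simulated run, counting the two tables separately. Then $Z\le2q+\binom q2\le3q^2$. Put

$$S=\mathbb I(\text{the simulated run accepts})+Z .$$

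Under the coupling, $S\geq1$ whenever the real run accepts. Lemma 1(b) therefore gives $\mathbb ES\ge0.6-o(1)$ at time $3\tau_1$. At time $\infty$, Lemma 1(c) gives

$$\mathbb ES\le\frac13+(1+3q^2)\frac{8q}t+o(1)\le 0.37+o(1).$$

The score $S$ is a sum of polynomially many indicators, say $M$. They are indexed by the type of event, the query numbers, the table and, for (M2), the table entry. One of them satisfies (iii) with $\gamma=1/(5M)$. Call it $e$.

Fixing the views and coins fixes the simulated run. Acceptance is then constant, and (M1) depends on only one table. An event (M2) or (M3) is one affine equation in the entries of the two tables. Moving each table to its own side gives (i). We extend $e$ to malformed strings by default values, which preserves this form.

For (ii), Bob runs the simulator and uses the real oracle to compute the true label of each invented answer's expression. This takes polynomially many queries, by repeated doubling. Let $w_{uv}$ consist of these labels, the views and the coins. It determines acceptance and (M3). Together with the relevant table, it also determines (M1) and (M2). ∎

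### C. The test sees far, or the views are biased

Fix $\Gamma$. Let $\theta_y$ be the law of $s_u$ when $u$ is reached from $y$ in time $\tau_1$, and let $\theta$ be its law when $u$ is uniform. For a finite class $\mathcal F$ of functions from views to $[-1,1]$, define the *bias*

$$\Delta(\mathcal F)=\mathbb E_{\Gamma,y}\,\Delta_{\Gamma,y},\qquad \Delta_{\Gamma,y}=\max_{f\in\mathcal F}\big(\mathbb E_{\theta_y}f-\mathbb E_\theta f\big),$$

where $y$ is uniform. The class may not depend on $\Gamma$.

Put $\beta=(\gamma/2)^{200c^2}$ and $\eta=\beta/24$. Both are inverse polynomial.

**Proposition 2.** There is a class $\mathcal F$, with $\log|\mathcal F|$ polynomial, such that at least one of the following holds:

(I) $\Delta(\mathcal F)>\eta$.

(II) $|P(\tau)-P(\infty)|\ge\eta$ for some $\tau\ge\tau_2$.

*Proof:* Let $\bar e$ be the average of $e$ over its coins. Call the functions $\pm\bar e(\cdot,\rho)$ and $\pm\bar e(\rho,\cdot)$, for $\rho\in\{0,1\}^L$, *probes*.

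By Hoeffding's inequality and a union bound over the $2^L$ arguments, each convex combination of probes is uniformly within $\eta$ of an average of $\lceil2(L+2)/\eta^2\rceil$ probes. Let $\mathcal F$ consist of the functions

$$g^*(s)=\max_\xi g(s,\xi)$$

for all such averages $g$. Then $\log|\mathcal F|=O(L^2/\eta^2)$. Assume that (I) fails.

*Making the view independent of position.* Fix $\Gamma$ and $y$, and let $u$ be reached from $y$ in time $\tau_1$. In a zero-sum game, the minimizer chooses a conditional distribution $\pi(\xi\mid s)$, and the maximizer chooses a convex combination $g$ of probes. The payoff is

$$\mathbb E\,g(\rho_u)-\mathbb E_{s\sim\theta,\ \xi\sim\pi(\cdot\mid s)}\,g(s,\xi).$$

Against a given $g$, the minimizer can choose a maximizing $\xi$ for each $s$. The payoff is then at most $\mathbb E_{\theta_y}g^*-\mathbb E_\theta g^*\le\Delta_{\Gamma,y}+2\eta$. By the minimax theorem, a single $\pi_y$ achieves this bound against every probe.

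The probes are closed under negation. So the *model record* $s\sim\theta$, $\xi\sim\pi_y(\cdot\mid s)$ matches the expectation of every probe to within $\Delta_{\Gamma,y}+2\eta$.

Now take a walk through $u,y,y',v$ with successive durations $\tau_1,\tau,\tau_1$. Given $\Gamma,y,y'$, the records $\rho_u$ and $\rho_v$ are independent. Replace them in turn by model records at $y$ and $y'$, and write $\tilde P(\tau)$ for the resulting expectation of $\bar e$. Each replacement costs at most $3\eta$ on average, so

$$|P(\tau+2\tau_1)-\tilde P(\tau)|\le6\eta=\beta/4\qquad(0\le\tau\le\infty).\tag{1}$$

*The spectrum of $\tilde P$.* The model views $s,s'$ are independent of $(y,y')$. Condition on them, on $\Gamma$, and on the coins of $e$. With $\alpha,\alpha'$ from Proposition 1(i), let

$$F_a(y)=\pi_y(\alpha(\xi)=a\mid s),\qquad F'_a(y')=\pi_{y'}(\alpha'(\xi')=a\mid s').$$

The conditional expectation of $e$ is $\sum_a\langle F_a,W_\tau F'_a\rangle$. Here $W_\tau$ is the transition operator of the walk, and the inner product uses the uniform distribution. We have $\sum_a\|F_a\|^2\le1$ and $\sum_a\|F'_a\|^2\le1$.

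The operators $W_\tau$ share an orthonormal eigenbasis, with eigenvalues $\exp(-\mu_j\tau)$ and $\mu_j\ge0$. Expanding in this basis, applying Cauchy–Schwarz and averaging gives

$$G(\tau):=\tilde P(\tau)-\tilde P(\infty)=\sum_{\mu_j>0}b_j\exp(-\mu_j\tau),\qquad\sum_j|b_j|\le1 .$$

The sum is finite. So $G$ is entire, and $|G|\le1$ on the closed right half-plane.

*Extrapolation.* Let $G_{\max}=\max_{\tau\ge\tau_2}|G(\tau)|$. On the strip $0\le\operatorname{Re}\zeta\le\pi/2$ we have $\operatorname{Re}\sin\zeta\ge0$. On its right edge, $\sin\zeta$ is real and at least 1. Hence $|G(\tau_2\sin\zeta)|$ is at most 1 on the strip and at most $G_{\max}$ on that edge. Hadamard's three-lines theorem gives

$$|G(\tau_1)|\le G_{\max}^{\,2\zeta_0/\pi},\qquad \zeta_0=\arcsin\frac{\tau_1}{\tau_2}\ge\frac1{120c^2}.$$

By Equation 1 and Proposition 1(iii), $G(\tau_1)\ge\gamma-\beta/2\ge\gamma/2$. Therefore $G_{\max}\ge(\gamma/2)^{60\pi c^2}\ge\beta$. Applying Equation 1 again, some $\tau\ge\tau_2$ satisfies $|P(\tau+2\tau_1)-P(\infty)|\ge\beta/2$. This is (II). ∎

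### D. Both alternatives give an attack

*Proof of Theorem 1*

In each case Bob includes the reference points in both databases. He computes a score $T\in[-1,1]$ whose expectations for the two databases differ by at least $\eta/2$, and outputs 1 with probability $(1+T)/2$.

The databases will be equivalent except with negligible probability. When they are not, Bob submits two identical ones. His advantage is thus at least $\eta/4$ minus a negligible term.

*Case (II).* By the symmetry of the walk, we may suppose that $e$ is a function of $(w_{uv},\xi_u)$. Bob draws a uniform point $u$, then $m$ points reached from $u$ by independent walks of duration $\tau$, and $m$ uniform points. He adds a last point $v$. In the first database it is reached from $u$ in time $\tau$, and in the second it is uniform.

Only $v$ differs between the databases. In both, it is time $\tau$, $2\tau$ or $\infty$ apart from every other point. Lemma 1(c) gives equivalence.

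Condition on $\Gamma$, $u$ and $\rho_u$. The two sets of $m$ points provide independent samples from the two possible laws of $w_{uv}$. A hypothesis is a sign together with a candidate for $\xi_u$, and its score is the signed value of $e$.

The true table, with the appropriate sign, has average margin at least $\eta$. Apply Lemma 2 with $\epsilon=\eta/2$, for which $m$ is polynomial. Bob evaluates the resulting hypothesis on $w_{uv}$.

*Case (I).* The bias is present only at the short time $\tau_1$. We carry it to a long time by alternately learning functions from views and views from functions. Write

$$T(s,f)=T(f,s)=f(s).$$

Put $d=\lceil\tau_2/\tau_1\rceil$ and $\epsilon=\eta/(2d+2)$. Choose a polynomial $m$ for which Lemma 2 applies both to $\mathcal F$ and to the set of all view strings.

Define random messages $A_j(y)$, starting with $A_0(y)=s_y$. To obtain $A_{j+1}(y)$:

1. Draw $m$ children by independent walks of duration $\tau_1$ from $y$, and $m$ further children uniformly.
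2. Compute $A_j$ independently at each child.
3. Return the hypothesis with the largest empirical margin between the two groups. It is chosen from $\mathcal F$ if $j$ is even, and from the view strings if $j$ is odd.

Computing $A_j(y)$ needs hashes only at the reference points and at the $(2m)^j$ leaves of this tree.

Let $\Delta_j$ be the expectation of $T(A_j(y),A_{j+1}(y'))$ for $y,y'$ time $\tau_1$ apart, minus the same expectation at time $\infty$. The two trees use independent randomness. Lemma 2 gives $\Delta_0\ge\Delta(\mathcal F)-\epsilon$.

For the induction, fix $\Gamma$ and $y$. Consider the two laws of $A_{j+1}(y')$, for $y'$ reached from $y$ in time $\tau_1$ and for $y'$ uniform. With respect to these laws:

- The margin of $A_j(y)$ averages to $\Delta_j$.
- The margin of $A_{j+2}(y)$ averages to $\Delta_{j+1}$, by the symmetry of the walk.

Both messages lie in the same hypothesis set, and $A_{j+2}(y)$ is the empirical maximizer for these laws. Lemma 2 gives $\Delta_{j+1}\ge\Delta_j-\epsilon$. Thus

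$$\Delta_d\ge\eta-(d+1)\epsilon=\eta/2 .$$

Bob's databases contain the leaves of the trees for $A_d(y)$ and $A_{d+1}(y')$. The roots are time $\tau_1$ apart in the first database and independent in the second. All other increments and uniform points are shared. Since $d$ is constant, the size is polynomial. His score is $T(A_d(y),A_{d+1}(y'))$.

It remains to check equivalence. The only points that move are the leaves joined to $y'$ entirely by walks. By Lemma 1(a), they move by a common translation. In either database, each of them is time $(2d+2)\tau_1\ge\tau_2$ or time $\infty$ apart from each point that does not move. Lemma 1(c) and a union bound complete the proof. ∎

## IV. Constructing Secure Distance Hashes

### A. Any unbounded gap, from pseudorandom functions

We keep the Gaussian projections of [1]. We replace the periodic quantizer by randomly placed tags, in the spirit of ball carving [15] and min-wise hashing [16].

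**Theorem 2.** Suppose that $c=c(\lambda)\to\infty$ and that pseudorandom functions exist. Then there is a polynomial-time distance hash with gap $c$ and negligible error that is secure, in the sense of Section II, against polynomial-time attackers. With a random oracle in place of the pseudorandom function, it is secure against all attackers making polynomially many queries.

*Proof:* Put $b=\lceil\log_2\lambda\rceil$, $B=\lambda2^{b+3}$ and $\delta=2r$. For each $j\le B$, independently draw:

- a $b\times N$ matrix $\Phi_j$ with independent $\mathcal N(0,\delta^{-2})$ entries;
- a Poisson process of unit intensity in $\mathbb R^b$, with a uniform $\lambda$-bit tag on each point.

Coordinate $j$ of the hash of $x$ is the smallest tag in the cube $\Phi_jx+[0,1)^b$, or a blank if there is none. The comparison accepts if the hashes agree in a coordinate that is not blank.

If $\|x-y\|\le r$, the volume $V$ shared by the two cubes has $\mathbb EV\ge(1-r/\delta)^b=2^{-b}$. With probability $V\exp(V-2)\ge V/8$, their union contains exactly one point and that point lies in both cubes. So the comparison rejects with probability at most $\exp(-\lambda)$.

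If $\|x-y\|>cr$, the two cubes meet for some $j$ with probability at most

$$B(2/c)^b=8\lambda(4/c)^b .$$

This is negligible because $c\to\infty$. Accidental equality of tags is also negligible.

For security, join two vectors of a database when they are within distance $cr$. Equivalent databases have the same components, and corresponding components are translates. Except with negligible probability, cubes from different components are disjoint in both databases. Fix matrices for which this holds. The hashes of different components are then independent, and the law of each is invariant under translation. So the two databases have the same distribution of hashes.

Finally, generate the tagged points of each unit grid cell by applying the pseudorandom function to $j$ and the cell's corner. A cube meets at most $2^b\le2\lambda$ cells. Using polynomially many bits of precision, and at most $\lambda$ points per cell, changes each hash with negligible probability. A random oracle with a secret prefix serves in place of the pseudorandom function. ∎

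### B. No gap, from pairings

*Function-hiding inner-product predicate encryption* uses a secret key to produce tokens for vectors $a$ and ciphertexts for vectors $a'$. Anyone can test whether $a^\top a'=0$ modulo a given integer. Two lists of tokens and ciphertexts, fixed in advance, are indistinguishable if they have the same pattern of zeros. Shen, Shi and Waters [6] construct such encryption from assumptions on bilinear groups. The following application uses a standard encoding.

**Proposition 3.** Such encryption, in dimension $N+2$ and with modulus above $N4^\lambda+r^2$, yields a secure distance hash with $c=1$.

*Proof:* The hash of $x$ contains a ciphertext for $(1,x,\|x\|^2)$, and a token for $(\|x\|^2-j,-2x,1)$ for each integer $0\le j\le r^2$. Token $j$ of $x$ and the ciphertext of $y$ have inner product $\|x-y\|^2-j$. The pattern of zeros thus records exactly the distances up to $r$, and it is the same for equivalent databases. ∎

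Taking $N=r^2=\lambda$, Theorem 1 shows that predicate encryption with these parameters cannot be built in the model of Section II either. A pairing escapes our proof at Proposition 1(i), because a bilinear equation cannot in general be separated into one side for each table.

## V. Conclusion

When the dimension and squared radius are superlogarithmic, a random oracle supports secure distance hashing for every gap that tends to infinity, and for no constant gap. A generic group without a pairing does not give a constant gap either.

Several questions remain. Our attack uses $\lambda^{O(c^4)}$ vectors, and we have not tried to optimize this exponent. It is a black-box attack, and it does not break every concrete scheme in polynomial time. We also do not know whether lattice assumptions, which lie outside the model, allow a constant gap.

## VI. Appendix

*Proof of Lemma 1:* By stationarity, the expected number of wraps in time $\tau$ is $\tau2^{-\lambda}$. This gives (a). The unwrapped displacement has mean squared length $\tau$, so Markov's inequality gives (b).

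For (c), let $|\cdot|$ be the length of the shortest integer representative. It satisfies the triangle inequality, and $|u-v|\le\|u-v\|$. Let $Y,Y'$ be independent displacements at time $\tau_2$. A displacement at any time in $[\tau_2,\infty]$ is distributed as $Y$ plus an independent term. The probability in (c) is therefore at most

$$\max_a\mathbb P(|Y-a|\le cr)\le\mathbb P(|Y-Y'|\le2cr)^{1/2}.$$

The difference $Y-Y'$ is a displacement at time $8c^2r^2$. Let $R\in\mathbb Z^N$ be its unwrapped version. Then $|Y-Y'|=\|R\|$ except with negligible probability.

The coordinates of $R$ are independent, with $\mathbb ER_i^2=\kappa$ and $\mathbb ER_i^4=\kappa+3\kappa^2$, where $\kappa=8c^2r^2/N$. Independent nonnegative variables $V_i$ satisfy [17]

$$\mathbb P\Big(\sum V_i\le\sum\mathbb EV_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum\mathbb EV_i^2}\Big).$$

Taking $V_i=R_i^2$ and $x=N\kappa/2$ gives

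$$\mathbb P(\|R\|\le2cr)\le\exp\Big(-\frac{N\kappa}{8+24\kappa}\Big)\le\exp\Big(-\frac{\min(N,r^2)}{32}\Big),$$

which is negligible. ∎

*Proof of Lemma 2:* The error of each empirical margin is centered and sub-Gaussian with variance parameter $2/m$. The largest absolute error therefore has expectation at most $2\sqrt{\ln(2|\mathcal B|)/m}\le\epsilon/2$. The empirical maximizer loses at most twice this error. ∎
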